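\documentclass[11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm,dsfont}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{conM}{Condition (M)}
\newtheorem*{conAC}{Condition (AC)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{A short proof of the cluster limit theorem for spatio-temporal
point processes of exceedances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forster and Oesting describe a Poisson cluster limit for the times, sites and
values at which site-dependent risk functionals of a stationary regularly
varying time series exceed a high threshold. Under their mixing and
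anti-clustering conditions, we give a short, self-contained proof. It applies
one telescoping identity twice, to a block of observations and to the limit
cluster. This yields the limit for risk functionals that are almost surely
continuous at the time-zero value of the tail process. The original statement
asks only for continuity at the origin, which a counterexample shows to be
insufficient. In that generality, we prove that the stated limit holds if and
only if the intensity measures converge to that of the limit, a condition on
the marginal distribution alone.
\end{abstract}

\section{Introduction}

Point processes are a natural way to record when and where extreme events
happen and how severe they are; see \citet{koh2023} for an application to
wildfires. The form of such models is suggested by limit theorems. For
independent, identically distributed observations, the limit is a Poisson
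process \citep{resnick2008}. Serial dependence makes exceedances arrive in
groups and leads to compound Poisson limits \citep{hsing1988}. For regularly
varying time series, the limit was found by \citet{davis1995} and expressed
through the tail process by \citet{basrak2009}. A version with occurrence
times is Theorem~2.3 in \citet{basrak2012}, and \citet{kulik2020} give a
systematic account. Recently, \citet[Theorems~3 and~4]{forster2026} added
sites, site-dependent risk functionals and marks.

The usual proof cuts the sample into blocks and needs two auxiliary limit
theorems: one for the probability that a block contains an exceedance, and one
for the law of the block given that it does
\citep[Proposition~4.2 and Theorem~4.3]{basrak2009}. The time coordinate must
also be frozen within each block. \citet{basrak2012} build this into their
mixing condition, whereas \citet{forster2026} prove it by a separate
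approximation. The latter also use a long calculation with the spectral tail
process to pass between two forms of the Laplace functional. The shortest
related argument we know is that of
\citet[Theorems~3.1 and~4.1]{mikosch2016}. It has no time coordinate, and it
gives the limit as an integral over the spectral tail process, from which a
cluster representation still has to be derived.

The proof below needs neither auxiliary limit theorem, no freezing of time and
no spectral integrals. It rests on the identity
\begin{equation}\label{eq:tele}
 1-e^{-(z_0+\dots+z_l)}
 =\sum_{k=0}^{l}\,(1-e^{-z_k})\,e^{-(z_{k+1}+\dots+z_l)} .
\end{equation}
Applied to the blocks, it writes their total contribution exactly as one
expectation conditional on an exceedance at time zero, which is the situation
that the tail process describes. Applied to the limit cluster, it produces the
corresponding expectation for the tail process. From the theory of regular
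variation, we use only the existence of the tail process and its Pareto
factorization.

The ingredients are known, and the simplification lies in how they are
combined. Telescoping a block is an idea found in \citet{jakubowski1997},
\citet{yun2000} and \citet{segers2003}, and it was applied to Laplace
functionals by \citet{balan2009} and \citet{mikosch2016}. Our
Lemma~\ref{lem:palm} is a case of the Palm duality of
\citet[Section~3]{planinic2023}, which builds on \citet{basrak2021}; we
include its short proof. Our uniformly chosen time index is a variant of the
uniformly chosen block in \citet{basrak2012}, and is close to the Campbell
formula in \citet[Remark~2.9]{planinic2023}.

One correction is needed. \citet{forster2026} require the risk functionals to
be continuous only at the origin, and in this generality their Theorem~3 is
false (Remark~\ref{rem:counter}). We first prove it under the almost sure
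continuity that their argument uses implicitly. We then drop this assumption
and give a necessary and sufficient condition, so that every case in which
their conclusion is true is covered.

Section~\ref{sec:prelim} fixes notation and recalls the tail process. The
theorems and the counterexample are stated in Section~\ref{sec:results}, and
Section~\ref{sec:proofs} proves the theorems.

\section{Preliminaries}\label{sec:prelim}

Let $\cS$ be a finite set of sites, and let $E=[0,\infty)^{\cS}$ carry the
norm $\|\bm x\|=\max_{s}x(s)$. We put $\overline E=[0,\infty]^{\cS}$ and
$\overline E_0=\overline E\setminus\{\bm 0\}$. The relatively compact subsets
of $\overline E_0$ are those bounded away from $\bm 0$. For a sequence
$y=(\bm y_j)_{j\in\ZZ}$ in $E$, we write
\[
 \tau_k y=(\bm y_{j+k})_{j\in\ZZ}
 \qquad\text{and}\qquad
 M^y_{k,l}=\sup_{k\le j\le l}\|\bm y_j\| .
\]
All functions are assumed to be Borel measurable.

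Throughout, $X=\{\bm X_t,\,t\in\ZZ\}$ is a strictly stationary $E$-valued time
series that is jointly regularly varying with index $\alpha>0$. We choose
$a_n\to\infty$ such that
\[
 p_n:=\PP(\|\bm X_0\|>a_n)\quad\text{satisfies}\quad np_n\to1,
\]
and we let $\PP_n$ and $\EE_n$ denote probability and expectation given
$\|\bm X_0\|>a_n$. By Theorems~2.1 and~3.1 in \citet{basrak2009}, there is a
\emph{tail process} $Y=\{\bm Y_t,\,t\in\ZZ\}$ such that, for every $m\in\NN$,
\begin{equation}\label{eq:tail}
 (a_n^{-1}\bm X_t)_{|t|\le m}\ \text{under }\PP_n
 \quad\text{converges in distribution to}\quad(\bm Y_t)_{|t|\le m}.
\end{equation}
Moreover, $\bm Y_t=\|\bm Y_0\|\bm\Theta_t$, where $\|\bm Y_0\|$ is independent
of $\{\bm\Theta_t\}$ and $\PP(\|\bm Y_0\|>z)=z^{-\alpha}$ for $z\ge1$. Thus
$\|\bm Y_0\|>1$ almost surely. If $\rho:E\to[0,\infty)$ is positively
homogeneous, meaning that $\rho(c\bm x)=c\rho(\bm x)$ for $c>0$, then
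conditioning on $\bm\Theta_t$ gives
\begin{equation}\label{eq:atoms}
 \PP(\rho(\bm Y_t)=c)=0,\qquad c>0,\ t\in\ZZ .
\end{equation}

We write $\xi(g)$ for the integral of $g$ with respect to a point process
$\xi$, and $C_K^+$ for the non-negative continuous functions with compact
support on its state space. On the locally compact Polish spaces used here,
weak convergence $\xi_n\to\xi$ is equivalent to
$\EE e^{-\xi_n(g)}\to\EE e^{-\xi(g)}$ for all $g\in C_K^+$
\citep[Proposition~11.1.VIII]{daley2008}.

\section{Point process convergence}\label{sec:results}

The setting is that of \citet{forster2026}. Each site $s$ has a positively
homogeneous risk functional $r^{(s)}:E\to[0,\infty)$ that is continuous at the
origin. We can therefore fix $u>0$ with
\begin{equation}\label{eq:bound}
 r^{(s)}(\bm x)\le u\|\bm x\|,\qquad \bm x\in E,\ s\in\cS .
\end{equation}
The point process of exceedances is
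\[
 N_n(u)=\sum_{s\in\cS}\sum_{j=1}^n
 \delta_{(j/n,\,s,\,a_n^{-1}\bm X_j)}\one\{r^{(s)}(\bm X_j)>a_nu\}.
\]
Its points lie in $[0,1]\times\{(s,\bm x):r^{(s)}(\bm x)>u\}$. As in
\citet{forster2026}, weak convergence is tested with all functions in
$C_K^+([0,1]\times\cS\times\overline E_0)$.

Let $r_n\to\infty$ be integers with $r_n/n\to0$, and let
$k_n=\lfloor n/r_n\rfloor$. The \emph{blocks} are the sets
$B_{n,i}=\{(i-1)r_n+1,\dots,ir_n\}$, $1\le i\le k_n$. The mixing and
anti-clustering conditions read as follows.

\begin{conM}
For each bounded $f:[0,1]\times\cS\times\overline E_0\to[0,\infty)$ with
compact support, extended by zero to $\bm x=\bm 0$,
\[
 \EE\exp\Big\{-\sum_{s\in\cS}\sum_{j=1}^n f(j/n,s,a_n^{-1}\bm X_j)\Big\}
 -\prod_{i=1}^{k_n}
 \EE\exp\Big\{-\sum_{s\in\cS}\sum_{j\in B_{n,i}}
 f(j/n,s,a_n^{-1}\bm X_j)\Big\}\to0 .
\]
\end{conM}

\begin{conAC}
For each $v>0$,
\[
 \lim_{m\to\infty}\limsup_{n\to\infty}
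 \PP\Big(\max_{m\le|t|\le r_n}\|\bm X_t\|>a_nv
 \Bigm|\|\bm X_0\|>a_nv\Big)=0 .
\]
\end{conAC}

To describe the limit, let $\theta=\PP(M^Y_{1,\infty}\le1)$, and let
$Z=\{\bm Z_j,\,j\in\ZZ\}$ have the law of $Y$ given $M^Y_{-\infty,-1}\le1$.
Lemma~\ref{lem:palm} shows that, under (AC), this event has probability
$\theta>0$. Let $V$ be uniform on $(0,1)$ and independent of $Y$ and $Z$. Take
independent copies $(V_i,(\bm Z_{ij})_{j\in\ZZ})$, $i\in\NN$, of $(V,Z)$, and
an independent Poisson variable $T$ with mean $\theta$. Define
\[
 N(u)=\sum_{i=1}^{T}\sum_{s\in\cS}\sum_{j=0}^\infty
 \delta_{(V_i,\,s,\,\bm Z_{ij})}\one\{r^{(s)}(\bm Z_{ij})>u\}.
\]

\begin{thm}\label{thm:main}
Let $X$ be as in Section~\ref{sec:prelim}, and assume \textup{(M)},
\textup{(AC)} and \eqref{eq:bound}.
\begin{enumerate}
\item[\textup{(a)}] If every $r^{(s)}$ is almost surely continuous at
$\bm Y_0$, then $N_n(u)$ converges weakly to $N(u)$.
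\item[\textup{(b)}] Without this continuity assumption, $N_n(u)$ converges
weakly to $N(u)$ if and only if, for all
$g\in C_K^+([0,1]\times\cS\times\overline E_0)$,
\begin{equation}\label{eq:int}
 \sum_{j=1}^n\EE\,\overline g(j/n,a_n^{-1}\bm X_0)
 \longrightarrow\EE\,\overline g(V,\bm Y_0),
\end{equation}
where
$\overline g(t,\bm x)=\sum_{s\in\cS}g(t,s,\bm x)\one\{r^{(s)}(\bm x)>u\}$.
\end{enumerate}
\end{thm}

The two sides of \eqref{eq:int} are $\EE[N_n(u)(g)]$ and $\EE[N(u)(g)]$, as we
shall see. So \eqref{eq:int} is vague convergence of the intensity measures.
It involves only the distribution of $\bm X_0$, and not the serial dependence.

Given mark functionals $\ell^{(s)}:E\to[0,\infty)$, let $M_n(u)$ and $M(u)$ be
obtained from $N_n(u)$ and $N(u)$ by replacing each point $(t,s,\bm x)$ with
$(t,s,\bm x,\ell^{(s)}(\bm x))$.

\begin{thm}\label{thm:marks}
Let $X$ be as in Section~\ref{sec:prelim}, and assume \textup{(M)},
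\textup{(AC)} and \eqref{eq:bound}. If all $r^{(s)}$ and $\ell^{(s)}$ are
almost surely continuous at $\bm Y_0$, then $M_n(u)$ converges weakly to
$M(u)$. Without this continuity assumption, the convergence holds if and only
if \eqref{eq:int} holds for all
$g\in C_K^+([0,1]\times\cS\times\overline E_0\times[0,\infty))$, with
\begin{equation}\label{eq:gmark}
 \overline g(t,\bm x)=\sum_{s\in\cS}
 g(t,s,\bm x,\ell^{(s)}(\bm x))\one\{r^{(s)}(\bm x)>u\}.
\end{equation}
\end{thm}

\begin{rem}\label{rem:counter}
The examples of risk functionals in \citet{forster2026} are norms, the
coordinates $x(s)$, and
\begin{equation}\label{eq:argmax}
 r^{(s)}(\bm x)=x(s)\one\{x(s)=\|\bm x\|\}.
\end{equation}
Theorem~\ref{thm:main}(a) always covers the first two. It covers
\eqref{eq:argmax} if the largest coordinate of $\bm Y_0$ is almost surely
unique. With ties, the conclusion can fail.

Let $\cS=\{1,2\}$ and $\bm X_t=(P_t,P_t+1)$, where the $P_t$ are independent
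with $\PP(P_t>z)=1/z$ for $z\ge1$. Take $a_n=n+1$ and $u=1$. This series is
jointly regularly varying, with $\bm Y_0$ distributed as $(P_0,P_0)$,
$\bm Y_t=\bm 0$ for $t\ne0$, and $\theta=1$. By independence, the difference
in (M) and the probability in (AC) are $O(r_n/n)$, so both conditions hold.
For the functionals \eqref{eq:argmax}, $N_n(1)$ never has a point at site~$1$,
whereas $N(1)$ has $T$ points there. Hence $N_n(1)$ does not converge to
$N(1)$, although all hypotheses of Theorem~3 in \citet{forster2026} are met.
Their proof uses continuity implicitly when passing to the limit in their
Equation~(15).

For the same series, take $r^{(s)}=\|\cdot\|$ and
$\ell^{(s)}(\bm x)=\one\{x(1)\ge x(2)\}$. The mark functionals are continuous
at every $a_n^{-1}\bm X_t$, as their Theorem~4 requires. Yet all marks of
$M_n(1)$ are $0$, and all marks of $M(1)$ are $1$.

On the other hand, continuity at $\bm Y_0$ is not necessary. For
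$\bm X_t=(P_t,P_t)$, the functionals \eqref{eq:argmax} are discontinuous at
$\bm Y_0$. They agree with the norm at both $\bm X_0$ and $\bm Y_0$, so
\eqref{eq:int} holds.
\end{rem}

\section{Proofs of the theoretical results}\label{sec:proofs}

We need (AC) only for $v=1$, where it says that
\[
 \varepsilon_m:=\limsup_{n\to\infty}
 \PP_n\Big(\max_{m\le|t|\le r_n}\|\bm X_t\|>a_n\Big)\longrightarrow0,
 \qquad m\to\infty .
\]
The first lemma states that the tail process is the cluster $Z$ seen from one
of its exceedances; compare \citet[Equation~(2.2) and
Proposition~3.2]{planinic2023}.

\begin{lem}\label{lem:palm}
Assume \textup{(AC)}. Then the set $\{j:\|\bm Y_j\|>1\}$ is almost surely
finite, $\PP(M^Y_{-\infty,-1}\le1)=\theta>0$, and every
$h:E^{\ZZ}\to[0,\infty)$ satisfies
\begin{equation}\label{eq:palm}
 \theta\,\EE\sum_{k=0}^\infty h(\tau_kZ)\one\{\|\bm Z_k\|>1\}=\EE\,h(Y).
\end{equation}
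\end{lem}

\begin{proof}
By \eqref{eq:tail} and the portmanteau theorem,
$\PP(\max_{m\le|j|\le l}\|\bm Y_j\|>1)\le\varepsilon_m$ for all $l\ge m$.
Letting $l\to\infty$ and then $m\to\infty$ proves the first claim.

Stationarity gives, for $k\ge0$,
\[
 \EE_n\big[h(a_n^{-1}\tau_kX)\one\{\|\bm X_k\|>a_n\}\big]
 =\EE_n\big[h(a_n^{-1}X)\one\{\|\bm X_{-k}\|>a_n\}\big].
\]
If $h$ is a bounded continuous function of finitely many coordinates, then
\eqref{eq:tail} and \eqref{eq:atoms} allow us to pass to the limit:
\begin{equation}\label{eq:shift}
 \EE\big[h(\tau_kY)\one\{\|\bm Y_k\|>1\}\big]
 =\EE\big[h(Y)\one\{\|\bm Y_{-k}\|>1\}\big].
\end{equation}
Such functions determine finite measures on $E^{\ZZ}$, so \eqref{eq:shift}
holds for all $h\ge0$. Apply it to $h(y)\one\{M^y_{-\infty,-k-1}\le1\}$. The
right-hand side is then restricted to the event that the first exceedance of
$Y$ over $1$ occurs at time $-k$. Almost surely, this happens for exactly one
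$k\ge0$, so summing over $k$ yields
\[
 \EE\Big[\one\{M^Y_{-\infty,-1}\le1\}
 \sum_{k=0}^\infty h(\tau_kY)\one\{\|\bm Y_k\|>1\}\Big]=\EE\,h(Y).
\]
The choice $h=1$ shows that $\PP(M^Y_{-\infty,-1}\le1)>0$. For
$h(y)=\one\{M^y_{1,\infty}\le1\}$, only the last exceedance contributes and
the sum equals $1$, so this probability is $\theta$. The display is now
\eqref{eq:palm}.
\end{proof}

Sites, risk functionals and marks can all be absorbed into the test function.
It is therefore enough to study the following finite point processes on
$[0,1]\times E$:
\[
 \Phi_n=\sum_{j=1}^n\delta_{(j/n,\,a_n^{-1}\bm X_j)}\one\{\|\bm X_j\|>a_n\},
 \qquad
 \Phi=\sum_{i=1}^T\sum_{j=0}^\infty
 \delta_{(V_i,\,\bm Z_{ij})}\one\{\|\bm Z_{ij}\|>1\}.
\]
The next lemma is the core of the proof.

\begin{lem}\label{lem:laplace}
Assume \textup{(M)} and \textup{(AC)}. If $f:[0,1]\times E\to[0,\infty)$ is
bounded and almost surely continuous at $(V,\bm Y_0)$, then
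$\EE e^{-\Phi_n(f)}\to\EE e^{-\Phi(f)}$.
\end{lem}

\begin{proof}
Multiplying $f$ by $\one\{\|\bm x\|>1\}$ affects neither the hypothesis nor
the claim, so assume that $f(t,\bm x)=0$ for $\|\bm x\|\le1$. Also set
$f(t,\bm x)=0$ for $t>1$. Then $f$ is almost surely continuous at
$(V,\bm Y_k)$ for every $k\ge0$. Indeed, this is clear on
$\{\|\bm Y_k\|<1\}$, and $\{\|\bm Y_k\|=1\}$ is a null event. For the set $D$
of discontinuities of $f$, \eqref{eq:shift} gives
$\PP((V,\bm Y_k)\in D,\,\|\bm Y_k\|>1)\le\PP((V,\bm Y_0)\in D)=0$.

\emph{The limit cluster.} For $m\in\NN\cup\{\infty\}$, let
\[
 H_m(t,y)=\big(1-e^{-f(t,\bm y_0)}\big)
 \exp\Big\{-\sum_{k=1}^m f(t,\bm y_k)\Big\},
\]
which vanishes unless $\|\bm y_0\|>1$. Using in turn the generating function
of $T$, identity \eqref{eq:tele} for the finitely many non-zero terms, and
\eqref{eq:palm} conditionally on $V$, we obtain
\begin{equation}\label{eq:limit}
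 -\log\EE e^{-\Phi(f)}
 =\theta\,\EE\Big[1-e^{-\sum_{k\ge0}f(V,\bm Z_k)}\Big]
 =\theta\,\EE\sum_{k=0}^\infty H_\infty(V,\tau_kZ)
 =\EE H_\infty(V,Y).
\end{equation}

\emph{The blocks.} Put
$q_{n,i}=1-\EE\exp\{-\sum_{j\in B_{n,i}}f(j/n,a_n^{-1}\bm X_j)\}$.
Condition~(M), applied to $(t,s,\bm x)\mapsto f(t,\bm x)/|\cS|$ with value
zero for $\bm x\notin E$, gives
$\EE e^{-\Phi_n(f)}=\prod_i(1-q_{n,i})+o(1)$. Since
$0\le q_{n,i}\le r_np_n$,
\[
 \Big|\prod_i(1-q_{n,i})-\prod_i e^{-q_{n,i}}\Big|
 \le\sum_i q_{n,i}^2\le k_n(r_np_n)^2\to0 .
\]
By \eqref{eq:limit}, it remains to show that
$\sum_iq_{n,i}\to\EE H_\infty(V,Y)$.

Let $J$ be uniform on $\{1,\dots,k_nr_n\}$ and independent of $X$. Let $R$ be
the number of indices that follow $J$ in its block, so that $R$ is uniform on
$\{0,\dots,r_n-1\}$. For $m\ge0$, define
\[
 W_{n,m}=\big(1-e^{-f(J/n,\,a_n^{-1}\bm X_0)}\big)
 \exp\Big\{-\sum_{k=1}^m f\big((J+k)/n,\,a_n^{-1}\bm X_k\big)\Big\}\in[0,1].
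\]
Expand each $q_{n,i}$ by \eqref{eq:tele}. By stationarity, and because the
first factor vanishes without an exceedance, the term with index $j$
contributes $p_n\EE_n[W_{n,R}\mid J=j]$. Hence
\begin{equation}\label{eq:exact}
 \sum_{i=1}^{k_n}q_{n,i}=k_nr_np_n\,\EE_nW_{n,R},
 \qquad\text{where }k_nr_np_n\to1 .
\end{equation}
Fix $m\in\NN$. We have $W_{n,R}=W_{n,m}$ unless $R<m$ or
$M^X_{m+1,r_n}>a_n$, and so
\[
 |\EE_nW_{n,R}-\EE_nW_{n,m}|\le m/r_n+\PP_n(M^X_{m+1,r_n}>a_n).
\]
By \eqref{eq:tail} and independence, the vector
$((J+k)/n,a_n^{-1}\bm X_k)_{0\le k\le m}$ under $\PP_n$ converges in
distribution to $(V,\bm Y_k)_{0\le k\le m}$. The continuous mapping theorem
gives $\EE_nW_{n,m}\to\EE H_m(V,Y)$. Together with \eqref{eq:exact}, this
shows that
\[
 \limsup_{n\to\infty}\Big|\sum_{i=1}^{k_n}q_{n,i}-\EE H_m(V,Y)\Big|
 \le\varepsilon_m .
\]
As $m\to\infty$, we have $\varepsilon_m\to0$ and
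$1\ge H_m\downarrow H_\infty$, which completes the proof.
\end{proof}

Part~(a) of Theorem~\ref{thm:main} is now immediate. The remaining argument is
needed only for functionals that are discontinuous at $\bm Y_0$ with positive
probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g\in C_K^+$. By \eqref{eq:bound}, $r^{(s)}(\bm x)>u$ implies
$\|\bm x\|>1$. With homogeneity, this gives
\[
 N_n(u)(g)=\Phi_n(\overline g)\qquad\text{and}\qquad
 N(u)(g)=\Phi(\overline g).
\]

(a) By \eqref{eq:atoms}, $r^{(s)}(\bm Y_0)\ne u$ almost surely. Hence
$\overline g$ is almost surely continuous at $(V,\bm Y_0)$, and
Lemma~\ref{lem:laplace} applies.

(b) For bounded $f$ that vanish on $\{\|\bm x\|\le1\}$, stationarity gives
$\EE\Phi_n(f)=\sum_{j=1}^n\EE f(j/n,a_n^{-1}\bm X_0)$. For all bounded $f$,
\eqref{eq:palm} gives $\EE\Phi(f)=\EE f(V,\bm Y_0)$. So \eqref{eq:int} says
that $\EE\Phi_n(\overline g)\to\EE\Phi(\overline g)$.

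Suppose that this holds for all $g\in C_K^+$. By linearity, it then holds for
all real-valued continuous $g$ with compact support. Fix $g\in C_K^+$ and
$\eta>0$, and let $f_s$ be the summand of $\overline g$ with index $s$.
Continuous functions are dense in $L^1$ of the law of $(V,\bm Y_0)$ on the
compact space $[0,1]\times\overline E$. So there are continuous $h_s\ge0$ on
this space such that
\[
 \Delta:=\sum_{s\in\cS}|f_s-h_s|
 \quad\text{satisfies}\quad
 \EE\Phi(\Delta)=\EE\Delta(V,\bm Y_0)<\eta .
\]
Put $h=\sum_sh_s$, and define $g^*=|g-h_s|-h_s$ at site $s$. The function
$g^*$ is continuous and vanishes wherever $g$ does. Checking the two values of
each indicator $\one\{r^{(s)}(\bm x)>u\}$ shows that
$\Delta=h+\overline{g^*}$. Now \eqref{eq:tail} and $np_n\to1$ give
$\EE\Phi_n(h)\to\EE\Phi(h)$, and \eqref{eq:int} applies to $g^*$. Hence
$\EE\Phi_n(\Delta)\to\EE\Phi(\Delta)$. Since $|\overline g-h|\le\Delta$ and
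$z\mapsto e^{-z}$ is $1$-Lipschitz on $[0,\infty)$,
\[
 \big|\EE e^{-\Phi_n(\overline g)}-\EE e^{-\Phi(\overline g)}\big|
 \le\EE\Phi_n(\Delta)+\big|\EE e^{-\Phi_n(h)}-\EE e^{-\Phi(h)}\big|
 +\EE\Phi(\Delta).
\]
By Lemma~\ref{lem:laplace} for $h$, the upper limit of the right-hand side is
at most $2\eta$. As $\eta$ was arbitrary, $N_n(u)$ converges weakly to $N(u)$.

Conversely, suppose that $N_n(u)$ converges weakly to $N(u)$, so that
$\Phi_n(\overline g)\to\Phi(\overline g)$ in distribution. Recall that
non-negative integrable variables that converge in distribution to an
integrable limit are uniformly integrable if and only if their means converge
to the mean of the limit \citep[Theorems~3.5 and~3.6]{billingsley1999}.
Lemma~\ref{lem:laplace} with constant $f$ shows that $\Phi_n(1)\to\Phi(1)$ in
distribution, and $\EE\Phi_n(1)=np_n\to1=\EE\Phi(1)$. Thus the variables
$\Phi_n(1)$ are uniformly integrable. So are the variables
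$\Phi_n(\overline g)\le(\sup\overline g)\,\Phi_n(1)$, and \eqref{eq:int}
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marks}]
With $\overline g$ as in \eqref{eq:gmark}, we have
$M_n(u)(g)=\Phi_n(\overline g)$ and $M(u)(g)=\Phi(\overline g)$. Under the
continuity assumption, $\overline g$ is almost surely continuous at
$(V,\bm Y_0)$, and Lemma~\ref{lem:laplace} gives the first claim. For the
second, repeat the proof of Theorem~\ref{thm:main}(b) with
\[
 g^*(t,s,\bm x,z)=|g(t,s,\bm x,z)-h_s(t,\bm x)|-h_s(t,\bm x).
\]
This function is again continuous, vanishes wherever $g$ does, and satisfies
$\Delta=h+\overline{g^*}$. No other step changes.
\end{proof}

\end{document}
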